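# How Many Goals Does Relabeling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal relabeling is known to remove the exponential advantage of model-based over model-free reinforcement learning (RL) in a particular deterministic example. We determine what it achieves for general finite model classes, as a function of the number of goals. Consider $N$ models with at most $B$ successors per state-action pair, which some model-based algorithm learns in $n$ episodes. Call an algorithm *certified* if its output is reliable whenever the optimal value functions are realizable, even if every model is wrong. With $k$ random goals, we give a certified algorithm that needs

$$N^{\frac{2}{k+2}}\max\{1,B/k\}^{\frac{k}{k+2}}$$

episodes, up to factors polynomial in $n$, the horizon, the inverse accuracy and logarithms. It uses the models offline, and it reads the data only through relabeled temporal-difference errors and returns. For $C\log N\le B\le N$, with $C$ an absolute constant, we prove a matching worst-case lower bound for all certified algorithms and all sets of $k$ goals fixed before the interaction. Exponentially many fixed goals are therefore sometimes necessary. In contrast, when the critic covers all state goals, relabeling each transition with the one goal it achieved gives polynomial overhead for every $B$.

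## 1. Introduction

Goal relabeling reuses a transition to test or update the value functions of goals that the agent was not pursuing (Kaelbling, 1993; Andrychowicz et al., 2017). Zheng et al. (2024) gave an information-theoretic account of its benefit. They studied a deterministic family of MDPs on which model-free learning is exponentially slower than model-based learning (Sun et al., 2019). They showed that eliminating hypotheses with the Bellman errors of all goals restores polynomial sample complexity.

Their general bound depends on a goal-conditioned Bellman-Eluder dimension, and they prove an exponential gain for this one example, using exponentially many goals. Three questions remain. First, can relabeling recover model-based sample efficiency on *every* learnable problem? Second, how does the gain depend on the number of goals and on their design? Third, does choosing goals in hindsight offer anything that auxiliary rewards fixed in advance cannot?

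We answer these questions for finite classes of $N$ models with branching factor $B$. We study *certified* algorithms, whose correctness rests on value realizability alone. The answers are expressed through

$$\Gamma_k=N^{\frac{2}{k+2}}D^{\frac{k}{k+2}},\qquad D=\max\{1,B/k\}.\tag{1}$$

- **A universal upper bound.** In §4 and §5 we convert any model-based algorithm that uses $n$ episodes into a certified elimination algorithm with $k$ Gaussian goals. It needs $\Gamma_k$ episodes, up to factors polynomial in $n$, the horizon, the inverse accuracy and logarithms. Thus **about $\log N$ random goals bring certified learning within a factor $B$ of model-based learning**, up to these factors. The conversion consults the models offline. For classes of small eluder-type dimension, we obtain the same $B/k$ rate from the value functions alone, given at least $\log N$ goals per step.

- **A matching lower bound.** For $C\log N\le B\le N$, §3 gives a class that a model-based algorithm learns in $O(\log N)$ episodes. On this class, every certified algorithm with $k$ fixed goals needs $\Omega(\Gamma_k/\log^3N)$ episodes. The goals may be arbitrary reward functions designed with knowledge of the true environment. Hence **(1) is the worst-case rate, and random goals attain it**. A similar bound holds without certification for learners that receive only the value class.

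- **A separation between hindsight and fixed goals.** Suppose that the critic covers all state goals. In §5.3 we show that one achieved goal per transition removes the factor $\Gamma_k$, and that the critic needs to be correct only for the target and the goals actually achieved. On the class of §3 with $B=N$, **polynomially many hindsight goals do the work of exponentially many fixed goals**.

| Goals | Episodes, up to the polynomial factors above |
|---|---|
| one fixed goal | $N^{2/3}B^{1/3}$ |
| two fixed goals | $\sqrt{NB}$ |
| $k$ fixed goals, $\log N\le k\le B$ | $B/k$ |
| one achieved goal per transition | $1$ |

*Table 1. Worst-case cost of certified learning when $C\log N\le B\le N$.*

All results concern sample complexity under exact realizability. We make no claim of computational efficiency.

### 1.1. Related Work

The closest works are Zheng et al. (2024) and Sun et al. (2019). Their lower bounds restrict how the learner sees states, as does that of Pinon et al. (2023). Sun et al. point out that a richer function class can reveal the state and defeat their bound. Our lower bound allows full access to states and survives the addition of arbitrary auxiliary rewards.

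A second line of work asks when values determine the dynamics (Grimm et al., 2020; Letcher et al., 2026). Letcher et al. show that $2B-1$ generic goals identify a kernel known to have at most $B$ successors. That result starts from given value functions. We count the episodes needed to learn, including the range $k\ll B$ where values need not identify the kernel. Random rewards have also been studied as auxiliary tasks for representation learning (Lyle et al., 2021).

Decision-estimation coefficients give general bounds for model-based learning (Foster et al., 2021). Their model-free versions let the algorithm consult the model class, as we do (Liu et al., 2025). These works do not study how the complexity depends on the choice of goals.

Several of our tools are borrowed. The hard distributions use the paired perturbations of Paninski (2008), and the factor $B/k$ resembles rates in information-constrained inference (Acharya et al., 2020). The algorithm combines halving in the spirit of Hegedűs (1995), tests indexed by pairs of models as in Sun et al. (2019), and the random partitions of Miller et al. (2013). The analysis uses Maurey's covering argument (Pisier, 1981).

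**Notations.** We write $[m]=\{1,\dots,m\}$. Logarithms are natural unless marked, $\mathrm{TV}$ is total variation distance, and $\mathrm{aconv}$ is the symmetric convex hull. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

## 2. Preliminary

We fix finite state and action spaces $\mathcal S$ and $\mathcal A$ with $S=|\mathcal S|$, a horizon $H\ge2$, and an initial state $s_1$. A *model* $M$ is a collection of transition kernels $\{P^M_h\}_{h<H}$. Policies may be randomized and history-dependent, and $M(\pi)$ is the law of the trajectory of $\pi$ in $M$.

A *goal* $g$ is a known reward function $r_h(s,a,g)$. Its optimal value functions in $M$ are $Q^M_h(s,a,g)$ and $V^M_h(s,g)$. The total reward of the *target goal* $g^*$ lies in $[0,1]$ on every trajectory. Other goals may take any real values, since they can be rescaled into $[0,1]$ without affecting realizability. For the target goal, $J^M(\pi)$ is the expected return, $v^M$ is the optimal return, and $\pi^M$ is the greedy policy of $Q^M$.

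The temporal-difference (TD) error of $M$ on a transition relabeled with $g$ is

$$\Delta^M_h(s,a,s',g)=r_h(s,a,g)+V^M_{h+1}(s',g)-Q^M_h(s,a,g).\tag{2}$$

Let $\mathcal M$ be a class of $N\ge2$ models. It has *branching factor* $B$ if every $P^M_h(\cdot\mid s,a)$ is supported on at most $B$ states.

**Definition 2.1 (Learnability).** The class $\mathcal M$ is $(n,\epsilon)$-*learnable* if some algorithm, run for $n$ episodes in any $M\in\mathcal M$, outputs an $\epsilon$-optimal policy for $g^*$ with probability at least $0.9$.

A set $\mathcal G$ of auxiliary goals induces a value class $\mathcal F(\mathcal M,\mathcal G)$. It consists of the functions $Q^M$, $M\in\mathcal M$, restricted to $\mathcal G\cup\{g^*\}$. A model, whether or not it belongs to $\mathcal M$, is *value-realizable* if its own restricted $Q$-function lies in this class. This is Assumption 5.6 of Zheng et al. (2024).

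**Definition 2.2 (Certified Algorithm).** An algorithm with goals $\mathcal G$ is $(\epsilon,\delta)$-*certified* if, in every value-realizable model, the probability that it outputs a policy that is not $\epsilon$-optimal is at most $\delta$. If $\mathcal G$ is random, this must hold for every realization of $\mathcal G$.

A certified algorithm chooses when to stop. We count its episodes in environments from $\mathcal M$, so it is compared with the model-based learner on the same instances. `OLIVE` (Jiang et al., 2017) and `GOALIVE` (Zheng et al., 2024) are of this kind once their failure probability is spread over all iterations. They retain the true value function and stop only when an optimistic prediction is confirmed.

Zheng et al. instead call an algorithm model-free if it sees each state only through its values. That definition cannot measure the effect of the number of goals. A single goal with continuously distributed random rewards gives distinct states distinct values, and the restriction then disappears.

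## 3. The Limits of Fixed Goals

This section constructs a class on which no design of $k$ goals beats the rate (1).

### 3.1. Example

Let $C\log N\le B\le N$, $b=\lfloor B/2\rfloor$ and $H=\lceil\log_2N\rceil+5$. There are two actions. For $x\in[-3,3]^b$ and $\ell\in\{0,\dots,N-1\}$, the model $M[x,\ell]$ works as follows.

1. From $s_1$, either action leads to a *signal* $(i,y)\in[b]\times\{-1,1\}$ with probability
$$p_x(i,y)=\frac{1+yx_i/6}{2b}.$$
2. Every signal leads to a common hub.
3. At the hub, the *safe* action leads to `win` or `lose` with equal probability. The other action enters a deterministic binary tree of depth $\lceil\log_2N\rceil$, whose leaves are numbered from $1$.
4. Leaf $\ell$ leads to `win`, and all other leaves lead to `lose`. If $\ell=0$, no leaf wins.

The states `win` and `lose` are absorbing, and all unspecified transitions lead to `lose`. The target goal pays $1$ for being in `win` at step $H$. We take

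$$\mathcal M=\{M_0\}\cup\{M[\theta_\ell,\ell]:\ell\in[N-1]\},\qquad M_0=M[0,0],$$

for a codebook $\theta_1,\dots,\theta_{N-1}\in[-1,1]^b$. This class has $O(N)$ states and branching factor $B$.

### 3.2. Sample Complexity with Fixed Goals

**Theorem 3.1 (Lower Bound for Every Goal Design).** *Let $C\log N\le B\le N$. There is a codebook for which $\mathcal M$ is $(n,0)$-learnable with $n=O(\log N)$, and the following statements hold for every $k\ge1$, every set $\mathcal G$ of at most $k$ goals, and every $T\le c\,\Gamma_k/\log^3N$.*

*(a) In $M_0$, every $(1/8,0.1)$-certified algorithm outputs a policy within $T$ episodes with probability less than $1/2$.*

*(b) Take any algorithm, certified or not, that receives only the rewards and $\mathcal F(\mathcal M,\mathcal G)$ and uses at most $T$ episodes. There is an $(n+1,0)$-learnable class $\mathcal M'$ of $N$ models, with branching factor $B$ and the same value class, such that in some model of $\mathcal M'$ the algorithm fails to output a $1/8$-optimal policy with probability at least $0.4$.*

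*Proof.* The proof is in Appendix A. □

**Interpretation.** A few signals identify the only leaf worth trying. The value functions of $k$ goals, however, constrain only $k$ linear measurements of the signal distribution. For any choice of measurements, about $\Gamma_k$ hypotheses are consistent with a signal distribution whose KL divergence from uniform is about $1/\Gamma_k$, up to logarithms. The learner must either collect enough signals to exclude them or try their leaves one at a time.

## 4. Algorithm: Weighted Relabeling and Elimination

We now describe *Weighted Relabeling and EliminatioN* (`WREN`). Let `BASE` be an algorithm witnessing that $\mathcal M$ is $(n,\epsilon)$-learnable. Fix $\epsilon,\delta\in(0,0.1]$ and put $\iota=\lceil C\log(kNSH/(\epsilon\delta))\rceil$. The algorithm has five components.

**Goals.** Draw independent vectors $\xi_h(s)\sim\mathcal N(0,I_k)$. Goal $j\in[k]$ pays $\xi_h(s)_j$ in state $s$ at step $h$. We write $\Delta^M_h(s,a,s')\in\mathbb R^k$ for the vector of the $k$ TD errors (2).

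**Relabeling.** For $M,M'\in\mathcal M$, let the weight vector $\lambda^{M,M'}_h(s,a)\in\mathbb R^k$ solve the linear program

$$\max_\lambda\ \mathbb E_{s'\sim P^{M'}_h(\cdot\mid s,a)}\langle\lambda,\Delta^M_h(s,a,s')\rangle\quad\text{subject to}\quad|\langle\lambda,\Delta^M_h(s,a,s')\rangle|\le1\ \text{ for all }s'\in\mathcal S.\tag{3}$$

An episode then gives the statistic

$$Z^{M,M'}=\sum_{h<H}\big\langle\lambda^{M,M'}_h(s_h,a_h),\Delta^M_h(s_h,a_h,s_{h+1})\big\rangle.$$

For a distribution $p$ over policies, $\texttt{TEST}(p)$ plays $m$ episodes with policies drawn independently from $p$. It *rejects* $M$ if the average of $Z^{M,M'}$ exceeds a threshold $\alpha$ for some $M'$.

**Stopping.** The routine $\texttt{TRY}(\pi,v)$ plays $\pi$ for $\lceil\iota/\epsilon^2\rceil$ episodes. If the average target return is at least $v-4\epsilon$, the whole algorithm stops and outputs $\pi$.

**Exploration.** Extend `BASE` by playing its output for $\lceil2/\epsilon^2\rceil$ further episodes, so that it uses $n'=n+\lceil2/\epsilon^2\rceil$ in total. Given a nonempty $\mathcal V\subseteq\mathcal M$, simulate this extension in a uniformly random model of $\mathcal V$. Let $q_{\mathcal V}$ be the law of its output, and let $p_{\mathcal V}$ be the law of the policy it plays in a uniformly random episode. The simulation uses no real episodes.

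**Partitioning.** Define the pseudometric

$$d_p(M,M')=\mathbb E_{\pi\sim p}\,\mathrm{TV}\big(M(\pi),M'(\pi)\big),$$

and write $d_{\mathcal V}$ when $p=p_{\mathcal V}$. Draw independent standard exponential variables $Y_{M'}$ for $M'\in\mathcal V$. The *center* of a model $M$ is the $M'\in\mathcal V$ minimizing $d_{\mathcal V}(M,M')-\sigma Y_{M'}$. Members of $\mathcal V$ with the same center form a *cell*.

**Algorithm 1** (`WREN`)

1. **For** $v=\epsilon\lfloor1/\epsilon\rfloor,\dots,\epsilon,0$:
2. &emsp;Set $\mathcal V=\mathcal U=\{M\in\mathcal M:v\le v^M<v+\epsilon\}$.
3. &emsp;**While** $\mathcal U\ne\emptyset$:
4. &emsp;&emsp;Draw $\iota$ independent policies from $q_{\mathcal V}$ and call $\texttt{TRY}(\pi,v)$ on each.
5. &emsp;&emsp;Run $\texttt{TEST}(p_{\mathcal V})$ and remove the rejected models from $\mathcal U$.
6. &emsp;&emsp;Partition $\mathcal V$ with fresh randomness. Let $\mathcal C$ be a cell maximizing $|\mathcal C\cap\mathcal U|$.
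7. &emsp;&emsp;If $|\mathcal C\cap\mathcal U|\le L$ or $|\mathcal C|>\frac{39}{40}|\mathcal V|$, set $\mathcal C=\emptyset$.
8. &emsp;&emsp;Call $\texttt{TRY}(\pi^M,v)$ for every $M\in\mathcal U\setminus\mathcal C$.
9. &emsp;&emsp;Set $\mathcal U\leftarrow\mathcal U\cap\mathcal C$ and $\mathcal V\leftarrow\mathcal C$.
10. Stop without output.

We call each value of $v$ a *level* and each pass through Lines 4–9 a *round*. Every round shrinks $\mathcal V$ by a factor of $39/40$ or better, so there are at most $K=\lceil1+1/\epsilon\rceil\lceil1+40\log N\rceil$ rounds. The parameters are

$$\gamma=\frac1{100K},\quad\rho_0=\frac1{80n'},\quad\sigma=\frac{\rho_0}{4\log(N/\gamma)},\quad\rho=\frac{\gamma\sigma}2,\quad\eta=\Big(\frac DN\Big)^{\frac1{k+2}},\quad L=300K\Gamma_k,\tag{4}$$

$$\kappa=\frac{\eta}{27H\iota\sqrt D},\qquad\alpha=\frac{\kappa\rho}4,\qquad m=\Big\lceil\frac{2H^2\iota}{\alpha^2}\Big\rceil.\tag{5}$$

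Note that $\Gamma_k=N\eta^k=D/\eta^2\ge1$.

**Connection with Existing Algorithms.** `GOALIVE` tests a hypothesis with the single goal of largest average Bellman error. Program (3) combines the errors of all goals, with weights that depend on the state and action. The weights are chosen before the next state is seen, so the statistic has mean zero for a correct value function. The models therefore affect only the efficiency of `WREN`, and its output remains reliable when they are wrong.

## 5. Analysis of WREN

### 5.1. Sample Complexity with Random Goals

Two lemmas drive the analysis. The first shows that Gaussian goals expose an arbitrary difference between two models. Let $\Omega_0$ be the event that all entries of all $\xi_h(s)$ have absolute value at most $\sqrt{2\iota}$.

**Lemma 5.1 (Signal of Random Goals).** *Let $\eta$ be any number with $\eta\ge(300N^2)^{-1/k}$, and define $\kappa$ by (5). Fix $M,M^*\in\mathcal M$ and a distribution $p$ over policies that does not depend on $\xi$. Let $\bar Z$ be the mean of $Z^{M,M^*}$, given $\xi$, when $\pi\sim p$ is played in $M^*$. Then*

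$$\mathbb P_\xi\big(\Omega_0\text{ and }\bar Z<\kappa\,d_p(M,M^*)/2\big)\le3\eta^k.$$

*Proof.* The proof is in Appendix B.1. □

The second shows that the simulated policies either distinguish a constant fraction of $\mathcal V$ from the environment or already solve the problem.

**Lemma 5.2 (Progress).** *Suppose that $v^M\ge v$ for all $M\in\mathcal V$, and that at least $\frac{39}{40}|\mathcal V|$ models $M\in\mathcal V$ satisfy $d_{\mathcal V}(M,M^*)\le\rho_0$. Then $\pi\sim q_{\mathcal V}$ satisfies $J^{M^*}(\pi)\ge v-3\epsilon$ with probability at least $1/2$.*

*Proof.* The proof is in Appendix B.2. □

**Theorem 5.3 (Universal Upper Bound).** *Let $\mathcal M$ be an $(n,\epsilon)$-learnable class of $N$ models with branching factor $B$, and let $k\ge1$. Then `WREN` is $(6\epsilon,\delta)$-certified. In every $M^*\in\mathcal M$, with probability at least $0.9$ over the goals and the run, it outputs a $6\epsilon$-optimal policy within*

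$$O\big(\Gamma_k\cdot H^4\iota^8\epsilon^{-3}(n+\epsilon^{-2})^2\big)$$

*episodes.*

*Proof.* The proof is in Appendix C. □

The rate balances two costs. A test takes about $D/\eta^2$ episodes, and it misses about $N\eta^k$ wrong hypotheses, which must be tried individually. The partition ensures that, with high probability, the exploration distributions follow a sequence that does not depend on the goals. This lets us reuse the same $k$ goals in every round.

On the class of §3, the quantities $n$, $H$ and $\log S$ are all $O(\log N)$. With $\epsilon=1/48$ and $\delta=0.1$, Theorems 3.1(a) and 5.3 therefore agree up to a polylogarithmic factor. We do not claim tightness outside the range $C\log N\le B\le N$.

**Comparison with Zheng et al. (2024).** Their example has $B=1$, $n=1$ and $N=2^{H-2}$, and it uses $2^{H-2}$ goals. Theorem 5.3 shows that $H$ random goals suffice there. More generally, $\lceil\log N\rceil$ random goals give polynomial overhead for every learnable class with a polynomial branching factor.

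### 5.2. Learning from the Value Class Alone

When optimism suffices for exploration, the models are unnecessary even offline. We measure this by a variant of the eluder dimension (Russo & Van Roy, 2013), which does not involve the auxiliary goals.

**Definition 5.4.** For $\rho\in(0,1)$, let $\dim(\mathcal M,\epsilon,\rho)$ be the largest $d$ for which there are $M^*\in\mathcal M$ and distinct $M_1,\dots,M_d\in\mathcal M$ such that, for all $j\in[d]$ and all $i<j$,

$$J^{M^*}(\pi^{M_j})<v^{M_j}-\epsilon,\qquad\mathrm{TV}\big(M_j(\pi^{M_i}),M^*(\pi^{M_i})\big)\le\rho.$$

We now use *one-step goals*: goal $(h,j)$ pays $\xi_h(s)_j$ at step $h$ and nothing at other steps. A transition at step $h$ is relabeled with the $k$ goals $(h+1,j)$. The objective of (3) becomes $\langle\lambda,Q^{M'}_h(s,a,\cdot)-Q^M_h(s,a,\cdot)\rangle$, so the weights depend only on the value class.

*Optimistic* `WREN` repeats the following steps. It selects a remaining hypothesis $M$ with the largest $v^M$, calls $\texttt{TRY}(\pi^M,v^M)$, and runs `TEST` with the policy $\pi^M$. It then removes $M$ and all rejected hypotheses. It uses (5) with the given $\rho$ and with $\eta=(300N^2)^{-1/k}$.

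**Theorem 5.5.** *Let $\mathcal M$ be a class of $N$ models with branching factor $B$, and let $d=\dim(\mathcal M,\epsilon,\rho)$. Optimistic `WREN` uses $Hk$ goals, needs only the rewards and the value class besides its numerical parameters, and is $(5\epsilon,\delta)$-certified. In every $M^*\in\mathcal M$, with probability at least $0.9$, it outputs a $5\epsilon$-optimal policy within*

$$O\big((d+1)(N^{4/k}D\,H^4\iota^3\rho^{-2}+\iota\epsilon^{-2})\big)$$

*episodes. The class of Theorem 3.1 has $\dim(\mathcal M,\epsilon,1/100)\le1$.*

*Proof.* The proof is in Appendix D.1. □

For $k\ge\log N$ we have $N^{4/k}\le e^4$. By Theorem 3.1(a), the remaining factor $D=\max\{1,B/k\}$ is optimal up to powers of $H$ and logarithms, in the range covered by that theorem.

### 5.3. Relabeling in Hindsight

The *state goal* $(h,x)$ pays $1$ for being in state $x$ at step $h$. A transition $(s_h,a_h,s_{h+1})$ *achieves* the goal $(h+1,s_{h+1})$.

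*Hindsight* `WREN` is Algorithm 1 with $\iota=\lceil C\log(N/(\epsilon\delta))\rceil$, $L=0$, $m=\lceil3\iota/\rho^2\rceil$, and a different test. The test computes

$$\Lambda(M)=\prod Q^M_h\big(s_h,a_h,(h+1,s_{h+1})\big),$$

where the product runs over all transitions of its $m$ episodes. It rejects $M$ if $\Lambda(M)<e^{-\iota}\max_{M'\in\mathcal M}\Lambda(M')$.

The one-step value of a state goal is a transition probability, a link between critics and models used by Pong et al. (2018). This test is therefore the classical likelihood-ratio test. What matters here is how few goals its validity depends on.

**Theorem 5.6 (Achieved Goals Suffice).** *Let $\mathcal M$ be an $(n,\epsilon)$-learnable class of $N$ models, with any branching factor.*

*(a) Let $M^*$ be any model, and let $M^\circ\in\mathcal M$ have the same $Q$-function as $M^*$ for $g^*$. Consider the event that the two $Q$-functions also agree on every goal achieved during the run, and that Hindsight `WREN` nevertheless outputs a policy that is not $6\epsilon$-optimal. In $M^*$, this event has probability at most $\delta$.*

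*(b) In every $M^*\in\mathcal M$, with probability at least $0.9$, Hindsight `WREN` outputs a $6\epsilon$-optimal policy within $O(\iota^6\epsilon^{-3}(n+\epsilon^{-2})^2)$ episodes.*

*Proof.* The proof is in Appendix D.2. □

**Corollary 5.7 (Hindsight versus Fixed Goals).** *Let $H$ be large, and take the class of Theorem 3.1 with $N=B=2^{H-5}$. With any $k\ge1$ fixed goals, a $(1/8,0.1)$-certified algorithm needs $\Omega(2^H/(kH^3))$ episodes in $M_0$. Hindsight `WREN` needs $\mathrm{poly}(H)$ episodes, and its guarantee relies on the critic only at the target and at the $\mathrm{poly}(H)$ goals achieved in those episodes.*

*Proof.* Use $\Gamma_k\ge B/k$ in Theorem 3.1(a), and take $\epsilon=1/48$ and $\delta=0.1$ in Theorem 5.6. □

**Interpretation.** When the branching factor is small, a few random auxiliary rewards reproduce the exponential benefit of relabeling. When it is exponential, a learner can need an exponentially large goal space, however the goals are designed. Hindsight makes such a space usable, because each transition selects the one goal at which the critic must be evaluated.

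## Structure of Appendix

Appendix A proves the lower bound. Appendix B proves the lemmas behind the upper bound, and Appendix C combines them. Appendix D treats the optimistic and hindsight variants.

## A. Proof of Theorem 3.1

The assumption $C\log N\le B\le N$ forces $N$ to be large. It also gives $D\le\Gamma_k\le N$ and $N^{-1/3}\le\eta\le1$, with $\eta$ as in (4). Put

$$q=\min\{k,b\},\qquad t=\sqrt{20q\log N},\qquad\zeta=\min\{1,64\eta\log N\}.$$

### A.1. The Codebook

**Lemma A.1.** *There are $\theta_1,\dots,\theta_{N-1}\in[-1,1]^b$ with the following properties.*

*(i) $\|\theta_\ell\|_2^2\ge b/4$ for all $\ell$, and $\langle\theta_\ell,\theta_{\ell'}\rangle\le b/8$ for all $\ell\ne\ell'$.*

*(ii) For every $k\ge1$ and every $q$-dimensional subspace $E\subseteq\mathbb R^b$, at least $\Gamma_k/4$ indices $\ell$ admit a vector $w$ with $\theta_\ell-w\perp E$, $\|w\|_\infty\le3$ and $\|w\|_2\le3\zeta t$.*

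*Proof.* Draw the codewords independently and uniformly from $[-1,1]^b$. By Hoeffding's inequality, (i) fails with probability at most $Ne^{-b/72}+N^2e^{-b/128}<1/2$.

If $k\ge b$, then $\zeta=1$ and $t\ge\sqrt b$, so (ii) holds with $w=\theta_\ell$. Fix $k<b$, so that $q=k$. Define

$$\|w\|_\circ=\max\{\|w\|_\infty,\|w\|_2/t\},\qquad|\theta|_E=\min\{\|w\|_\circ:\theta-w\perp E\}.$$

*Step 1: one codeword and one subspace.* The dual norm of $\|\cdot\|_\circ$ is

$$\|\phi\|^\circ=\min\{\|\phi_1\|_1+t\|\phi_2\|_2:\phi=\phi_1+\phi_2\}.$$

By duality, $|\theta|_E$ is the maximum of $\langle\phi,\theta\rangle$ over $\phi\in E$ with $\|\phi\|^\circ\le1$. Fix such a $\phi$ and its optimal decomposition. The event $\langle\phi,\theta\rangle>1$ implies $\langle\phi_2,\theta\rangle>t\|\phi_2\|_2$, which has probability at most $e^{-t^2/2}$. The dual unit ball in $E$ has a $1/2$-net of size at most $5^k$. Therefore

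$$\mathbb P(|\theta|_E>2)\le5^ke^{-t^2/2}\le N^{-9k}.\tag{6}$$

The seminorm $|\theta|_E$ depends only on the orthogonal projection $\Pi_E\theta$. Marginals of log-concave densities are log-concave (Prékopa, 1973). The density $f$ of $\Pi_E\theta$ is thus even and log-concave, which gives $f(\zeta y)\ge f(y)$. A change of variables yields

$$\mathbb P(|\theta|_E\le2\zeta)\ge\zeta^k\,\mathbb P(|\theta|_E\le2)\ge\zeta^k/2.\tag{7}$$

*Step 2: all codewords and one subspace.* Let $X_E$ count the indices with $|\theta_\ell|_E\le2\zeta$. We claim that

$$\mathbb P(X_E<\Gamma_k/4)\le N^{-2Bk}.\tag{8}$$

If $\zeta=1$, this event requires $|\theta_\ell|_E>2$ for at least half of the indices. By (6), its probability is at most $2^NN^{-9k(N-1)/2}\le N^{-2Nk}\le N^{-2Bk}$.

If $\zeta<1$, then (7) gives $\mathbb EX_E\ge\Gamma_k(64\log N)^k/4$, which is at least $\Gamma_k/2$. Since $\Gamma_k\ge B/k$ and $64^k\ge64k^2$, it is also at least $16Bk\log N$. The Chernoff bound $\mathbb P(X_E<\mathbb EX_E/2)\le e^{-\mathbb EX_E/8}$ proves (8).

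*Step 3: all subspaces.* Let $\epsilon_0=\zeta/(3\sqrt b)$. In operator norm, the $b\times k$ matrices with orthonormal columns have an $\epsilon_0/2$-net of size at most $(1+4/\epsilon_0)^{bk}\le N^{2bk}\le N^{Bk}$. Every $E$ therefore has a net subspace $E'$ with $\|\Pi_E-\Pi_{E'}\|\le\epsilon_0$. By (8), all net subspaces for all $k<b$ satisfy $X_{E'}\ge\Gamma_k/4$, except with probability at most $\sum_kN^{-Bk}<1/2$.

Suppose that $\theta_\ell-w'\perp E'$ and $\|w'\|_\circ\le2\zeta$. Put $w=w'+\Pi_E(\theta_\ell-w')$. Then $\theta_\ell-w\perp E$, and

$$\|w-w'\|_\circ\le\|(\Pi_E-\Pi_{E'})(\theta_\ell-w')\|_2\le3\epsilon_0\sqrt b=\zeta.$$

Hence $\|w\|_\circ\le3\zeta$, which gives (ii). Both properties hold together with positive probability. □

### A.2. Learnability

Under $p_{\theta_\ell}$, the statistic $y\,\theta_{\ell'}(i)\in[-1,1]$ has mean $\langle\theta_\ell,\theta_{\ell'}\rangle/(6b)$. By Lemma A.1(i), this mean is at least $1/24$ when $\ell'=\ell$ and at most $1/48$ otherwise. After $O(\log N)$ episodes, the index with the largest empirical mean is $\ell$ with probability at least $0.9$.

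The learner visits the leaf with that index once. It outputs the path to the leaf if the leaf wins, and the safe action otherwise. In $M_0$ this output is always optimal. Thus $\mathcal M$ is $(O(\log N),0)$-learnable.

### A.3. An Indistinguishable Value-Realizable Model

Fix $\mathcal G$. For each goal $g$, put

$$u_g(i,y)=\max_ar_2((i,y),a,g),\qquad\phi_g(i)=\frac{u_g(i,1)-u_g(i,-1)}{12b}.$$

In $M[x,\ell]$, the only $Q$-values that depend on $x$ are those of $s_1$ at step $1$. Since every signal leads to the hub, they equal $\langle\phi_g,x\rangle$ plus a term that does not depend on $x$. Also $\phi_{g^*}=0$.

Let $E$ be a $q$-dimensional subspace containing every $\phi_g$. Whenever $\theta_\ell-w\perp E$, the models $M[w,\ell]$ and $M[\theta_\ell,\ell]$ have the same $Q$-function on $\mathcal G\cup\{g^*\}$.

Now fix an algorithm and consider its first $T$ episodes in $M_0$. Each episode visits at most one leaf. Among the indices from Lemma A.1(ii), there is thus an $\ell$ whose leaf is visited with probability at most $4T/\Gamma_k$. Let $w$ be the corresponding vector. The model $\widetilde M=M[w,\ell]$ is value-realizable.

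The runs in $M_0$ and $M[0,\ell]$ can be coupled to agree until leaf $\ell$ is visited. The models $M[0,\ell]$ and $\widetilde M$ differ only in the signal distribution. Since $q/b\le3/D$ and $\Gamma_k=D/\eta^2$,

$$\mathrm{KL}(p_0\,\|\,p_w)=-\frac1{2b}\sum_i\log\Big(1-\frac{w_i^2}{36}\Big)\le\frac{\|w\|_2^2}{36b}\le\frac{5\zeta^2q\log N}b\le\frac{15\cdot64^2\log^3N}{\Gamma_k}.$$

By the chain rule and Pinsker's inequality, the total variation distance between the $T$-episode runs in $M_0$ and $\widetilde M$ is at most

$$\frac{4T}{\Gamma_k}+\sqrt{\frac T2\,\mathrm{KL}(p_0\,\|\,p_w)}\le0.1,\tag{9}$$

provided that $c\le10^{-7}$.

No policy is $1/8$-optimal in both models. A $1/8$-optimal policy in $M_0$ plays the safe action with probability at least $3/4$. Since $p_w\ge p_0/2$, it does so with probability at least $3/8$ in $\widetilde M$. Its value there is at most $13/16$, whereas the optimal value is $1$.

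For (a), suppose that a certified algorithm outputs within $T$ episodes in $M_0$ with probability at least $1/2$. Then, with probability at least $0.4$, it outputs within $T$ episodes a policy that is $1/8$-optimal in $M_0$. By (9), it outputs such a policy in $\widetilde M$ with probability at least $0.3$. This contradicts certification.

For (b), obtain $\mathcal M'$ from $\mathcal M$ by replacing $M[\theta_\ell,\ell]$ with $\widetilde M$. The value class is unchanged. A model-based learner for $\mathcal M'$ first tries leaf $\ell$ and, if it loses, proceeds as in §A.2. By (9), the failure probabilities of the given algorithm in $M_0$ and $\widetilde M$ sum to at least $0.9$, so one of them exceeds $0.4$. □

## B. Proofs of the Lemmas for §5.1

### B.1. Proof of Lemma 5.1

Fix $(h,s,a)$. Abbreviate $P=P^M_h(\cdot\mid s,a)$, $P^*=P^{M^*}_h(\cdot\mid s,a)$ and $u=\mathrm{TV}(P,P^*)$. Let $\beta\ge0$ be the value of (3) with $M'=M^*$. We first prove

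$$\mathbb P(\Omega_0\text{ and }\beta<\kappa u)\le\eta^k+2ke^{-\iota}.\tag{10}$$

We may assume that $u>0$.

*Step 1: duality.* Let $V(s')\in\mathbb R^k$ collect the values $V^M_{h+1}(s',g)$ of the $k$ goals. The TD vector is $\Delta(s')=V(s')-\sum_xP(x)V(x)$, and its mean under $P^*$ is

$$\bar\Delta=\sum_{s'}(P^*-P)(s')V(s').$$

By linear programming duality, $\beta$ is the smallest $\ell_1$-norm of a coefficient vector expressing $\bar\Delta$ as a combination of the $\Delta(s')$. Each $\Delta(s')$ lies in $2\,\mathrm{aconv}\{V(x):x\in\mathcal S\}$. Therefore $\beta<\kappa u$ implies

$$\bar\Delta\in2\kappa u\cdot\mathrm{aconv}\{V(x):x\in\mathcal S\}.\tag{11}$$

*Step 2: isolating a Gaussian vector.* We have $V(s')=\xi_{h+1}(s')+W(s')$, where $W$ depends only on $\xi_{h+2},\dots,\xi_H$. For the one-step goals of §5.2, $W=0$, and the same proof applies.

The set $U=\{s':P(s')>P^*(s')\}$ lies in the support of $P$, so $|U|\le B\le kD$. The vector $f=\mathbb 1_U/\sqrt{kD}$ thus has Euclidean norm at most $1$, and $I-ff^\top$ is a covariance matrix. Consequently we may generate the rewards as

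$$\xi_{h+1}(s')=\xi'(s')+f(s')z,$$

where $z\sim\mathcal N(0,I_k)$ is independent of $\xi'$ and of the other steps. Put $X=\xi'+W$, which is independent of $z$. Since $\sum_{s'\in U}(P-P^*)(s')=u$,

$$V(s')=X(s')+f(s')z,\qquad\bar\Delta=\sum_{s'}(P^*-P)(s')X(s')-\frac u{\sqrt{kD}}\,z.\tag{12}$$

The event $\|z\|_\infty>\sqrt{2\iota}$ has probability at most $2ke^{-\iota}$. Outside this event, and on $\Omega_0$, every $s'$ satisfies

$$\|f(s')z\|_2\le\sqrt{2\iota},\qquad\|X(s')\|_2\le R:=H\sqrt{2\iota k}.\tag{13}$$

*Step 3: covering.* Condition on any $X$ that satisfies the second bound in (13). A point of $\mathrm{aconv}\{X(s')\}$ is the mean of a random element of $\{0\}\cup\{\pm X(s')\}$. The average of $j$ independent copies has mean squared error at most $R^2/j$. Hence $(2S+1)^j$ balls of radius $R/\sqrt j$ cover the hull.

If $k\ge\iota$, take $j=\lfloor k/\iota\rfloor$. Otherwise use one ball of radius $R$. In both cases, at most $e^k$ balls of radius $R\sqrt{2\iota/k}=2H\iota$ suffice. Under (13), the concentric balls of radius $3H\iota$ cover $\mathrm{aconv}\{V(s')\}$.

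Therefore (11)–(13) place $z$ in a union of at most $e^k$ balls. Their centers depend only on $X$, and their radius is

$$6\kappa H\iota\sqrt{kD}=\tfrac29\eta\sqrt k.$$

The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$, so any ball of radius $\omega\sqrt k$ has standard Gaussian measure at most $(\sqrt e\,\omega)^k$. The union has measure at most $(\frac29e^{3/2}\eta)^k\le\eta^k$. This proves (10).

*Step 4: averaging.* Let $\mu(h,s,a)$ be the probability of visiting $(s,a)$ at step $h$ when $\pi\sim p$ is played in $M^*$. It does not depend on $\xi$. We have $\bar Z=\sum\mu\beta$, where the sum runs over $(h,s,a)$. Coupling the transitions one at a time gives $d_p(M,M^*)\le\sum\mu u$.

If $\bar Z<\kappa d_p(M,M^*)/2$, then the triples with $\beta<\kappa u$ carry more than half of the weight $\sum\mu u$. By (10) and Markov's inequality, this event and $\Omega_0$ occur together with probability at most $2\eta^k+4ke^{-\iota}\le3\eta^k$. □

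### B.2. Proof of Lemma 5.2

Let $\mathbb P_M$ be the law of the $n'$-episode run of the extended `BASE` in $M$. Write $\mathbb P_*=\mathbb P_{M^*}$, and let $\bar{\mathbb P}$ be the average of $\mathbb P_M$ over $\mathcal V$.

Let $\Lambda_t(M)$ be the product of the transition probabilities that $M$ assigns to the first $t$ episodes, and let $\bar\Lambda_t$ be its average over $\mathcal V$. These are densities with respect to a common measure, because the decision rules of `BASE` are the same in every model. Let $\Omega$ be the event that $\bar\Lambda_t<\Lambda_t(M^*)/2$ for some $t\le n'$. Let $\tau$ be the first such $t$, with $\tau=n'$ outside $\Omega$. A superscript $\tau$ denotes the law of the run stopped after episode $\tau$.

Let $\pi_t$ be the policy of episode $t$. Coupling the episodes one at a time gives, for every $M\in\mathcal V$,

$$\begin{aligned}\mathrm{TV}(\mathbb P^\tau_M,\mathbb P^\tau_*)&\le\mathbb E_*\sum_{t\le\tau}\mathrm{TV}\big(M(\pi_t),M^*(\pi_t)\big)\\&\le2\,\bar{\mathbb E}\sum_{t\le n'}\mathrm{TV}\big(M(\pi_t),M^*(\pi_t)\big)=2n'd_{\mathcal V}(M,M^*).\end{aligned}$$

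The second inequality holds because $\Lambda_{t-1}(M^*)\le2\bar\Lambda_{t-1}$ whenever $t\le\tau$. Averaging over $M$ and using the hypothesis of the lemma,

$$\mathrm{TV}(\bar{\mathbb P}^\tau,\mathbb P^\tau_*)\le\tfrac1{40}+2n'\rho_0=\tfrac1{20}.$$

By the definition of $\tau$, we have $\bar{\mathbb P}(\Omega)\le\mathbb P_*(\Omega)/2$. Thus $\bar{\mathbb P}(\Omega)\le\mathbb P_*(\Omega)-\bar{\mathbb P}(\Omega)\le1/20$. Outside $\Omega$ the stopped run is the whole run. Every event $A$ therefore satisfies

$$\bar{\mathbb P}(A)\le\bar{\mathbb P}(\Omega)+\bar{\mathbb P}(A\setminus\Omega)\le\mathbb P_*(A)+0.1.$$

That is, $\mathrm{TV}(\bar{\mathbb P},\mathbb P_*)\le0.1$.

Let $\hat\pi$ be the output of `BASE`, and let $\hat J$ be its average return over the final $\lceil2/\epsilon^2\rceil$ episodes. In any model, each one-sided deviation of $\hat J$ from the value of $\hat\pi$ exceeds $\epsilon$ with probability at most $e^{-4}<0.02$. Since $v^M\ge v$ on $\mathcal V$, we obtain in turn

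$$\bar{\mathbb P}(\hat J\ge v-2\epsilon)\ge0.88,\qquad\mathbb P_*(\hat J\ge v-2\epsilon)\ge0.78,$$

$$\mathbb P_*\big(J^{M^*}(\hat\pi)\ge v-3\epsilon\big)\ge0.76,\qquad\bar{\mathbb P}\big(J^{M^*}(\hat\pi)\ge v-3\epsilon\big)\ge0.66.$$

The law of $\hat\pi$ under $\bar{\mathbb P}$ is $q_{\mathcal V}$. □

### B.3. The Random Partition

The next lemma is the standard property of exponential shifts (Miller et al., 2013). We include its short proof.

**Lemma B.1.** *Fix a nonempty $\mathcal V\subseteq\mathcal M$ and a model $M^*$. With probability at least $1-2\gamma$, every cell has $d_{\mathcal V}$-diameter at most $\rho_0/2$, and every $M\in\mathcal V$ with $d_{\mathcal V}(M,M^*)\le\rho$ has the same center as $M^*$.*

*Proof.* With probability at least $1-\gamma$, all shifts $Y_{M'}$ are at most $\log(N/\gamma)$. A member of $\mathcal V$ has a nonpositive score for itself. Its distance to its center is then at most $\sigma\log(N/\gamma)=\rho_0/4$.

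Next fix $M'\in\mathcal V$ and condition on all other shifts. There is a number $y$ such that $M'$ is the center of $M^*$ exactly when $Y_{M'}>y$, and it wins by more than $2\rho$ when $Y_{M'}>y+2\rho/\sigma=y+\gamma$. For every real $y$, we have $\mathbb P(Y_{M'}>y+\gamma)\ge e^{-\gamma}\,\mathbb P(Y_{M'}>y)$.

Summing over $M'$ shows that the center of $M^*$ wins by more than $2\rho$ with probability at least $1-\gamma$. By the triangle inequality, it is then the center of every model within distance $\rho$ of $M^*$. □

## C. Proof of Theorem 5.3

**Certification.** Fix the goals. Let the environment $M^*$ be value-realizable, and let $M^\circ\in\mathcal M$ have the same $Q$-function on $\mathcal G\cup\{g^*\}$. Then $v^{M^\circ}=v^{M^*}$, and $\pi^{M^\circ}$ is optimal in $M^*$.

By the Bellman equation and the constraint in (3), the summands of $Z^{M^\circ,M'}$ are martingale differences bounded by $1$. By Azuma's inequality, each test rejects $M^\circ$ with probability at most $Ne^{-m\alpha^2/(2H)}\le Ne^{-\iota}$.

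There are at most $N+K\iota$ calls to `TRY`. Each estimates its policy's value to within $\epsilon$, except with probability $2e^{-2\iota}$. Let $\Omega_1$ be the event that $M^\circ$ is never rejected and that all these estimates are accurate. By the choice of $\iota$, we have $\mathbb P(\Omega_1)\ge1-\delta/10$.

Work on $\Omega_1$, and let $v^\circ$ be the level containing $M^\circ$. If the algorithm reaches this level, then $M^\circ$ can leave $\mathcal U$ only after the call $\texttt{TRY}(\pi^{M^\circ},v^\circ)$, and that call produces an output. The algorithm therefore outputs some policy $\pi$ at a level $v\ge v^\circ$. This policy satisfies

$$J^{M^*}(\pi)\ge v-5\epsilon>v^{M^*}-6\epsilon.$$

**A sequence independent of the goals.** Now fix $M^*\in\mathcal M$ and take $M^\circ=M^*$. Draw in advance the shifts for every model, every level $v$, and every round index $j\le\lceil1+40\log N\rceil$ within that level.

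Let $\mathcal V_{v,1}$ be the set in Line 2. If $\mathcal V_{v,j}$ is nonempty, partition it with the shifts for $(v,j)$, and let $\mathcal V_{v,j+1}$ consist of its members that have the same center as $M^*$. Otherwise let $\mathcal V_{v,j+1}$ be empty. These sets depend on $M^*$ and the shifts, but not on $\xi$. At most $K$ of them are partitioned.

Call $M\in\mathcal V=\mathcal V_{v,j}$ *near* if $d_{\mathcal V}(M,M^*)\le\rho$. Call it *hidden* if it is not near and the mean of $Z^{M,M^*}$ under $p_{\mathcal V}$ is less than $2\alpha=\kappa\rho/2$. We use the following events.

1. Both $\Omega_0$ and $\Omega_1$ hold. This fails with probability at most $2kSHe^{-\iota}+\delta/10\le0.02$.
2. The conclusion of Lemma B.1 holds for every partitioned $\mathcal V_{v,j}$. This fails with probability at most $2\gamma K=0.02$.
3. Each of these sets has at most $L$ hidden members. Condition on the shifts and apply Lemma 5.1. The expected number of hidden members, counted on $\Omega_0$, is at most $3N\eta^k=3\Gamma_k$. So the probability that $\Omega_0$ holds and this event fails is at most $3K\Gamma_k/L=0.01$.
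4. Whenever round $j$ of level $v$ has $\mathcal V=\mathcal V_{v,j}$, its test rejects every member that is neither near nor hidden. Since $|Z^{M,M^*}|\le H$, Hoeffding's inequality bounds the failure probability by $KNe^{-\iota}\le0.01$.
5. Whenever the hypothesis of Lemma 5.2 holds in a round, Line 4 draws a policy with value at least $v-3\epsilon$. This fails with probability at most $K2^{-\iota}\le0.01$. On $\Omega_1$, Line 4 then produces an output.

All five events hold with probability at least $0.9$. Assume that they do.

**The algorithm follows the sequence.** We prove by induction that round $j$ of level $v$, if reached, has $\mathcal V=\mathcal V_{v,j}$ and makes at most $2L$ calls in Line 8. The identity holds for $j=1$. Suppose that it holds for $j$ and that Line 4 produces no output. Put $\mathcal C^*=\mathcal V_{v,j+1}$.

After Line 5, every member of $\mathcal U$ is near or hidden. All near models lie in $\mathcal C^*$, so $|\mathcal U\setminus\mathcal C^*|\le L$. There are two cases.

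- Suppose that $|\mathcal U\cap\mathcal C^*|\le L$. Then no cell contains more than $L$ members of $\mathcal U$, so Line 7 sets $\mathcal C=\emptyset$. Line 8 makes at most $2L$ calls, and the level ends.
- Suppose that $|\mathcal U\cap\mathcal C^*|>L$. Then Line 6 selects $\mathcal C^*$. This cell contains a near model, so all its members are within $\rho+\rho_0/2\le\rho_0$ of $M^*$. If $|\mathcal C^*|>\frac{39}{40}|\mathcal V|$, Lemma 5.2 would apply and Line 4 would have produced an output. Hence Line 7 keeps $\mathcal C^*$, Line 8 makes at most $L$ calls, and the next round has $\mathcal V=\mathcal V_{v,j+1}$.

**Counting episodes.** The total number of episodes is at most

$$K\big(m+(\iota+2L)\lceil\iota/\epsilon^2\rceil\big).$$

From (4) and (5), we have $K=O(\iota/\epsilon)$, $1/\rho=O(Kn'\iota)$ and $1/\kappa^2=O(H^2\iota^2\Gamma_k)$. Thus $m=O(H^4\iota^5K^2n'^2\Gamma_k)$, and the total is $O(H^4\iota^8\epsilon^{-3}n'^2\Gamma_k)$. On $\Omega_1$, the run ends with a $6\epsilon$-optimal output. □

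## D. Proofs for §5.2 and §5.3

### D.1. Proof of Theorem 5.5

Each round removes a hypothesis, so there are at most $N$ rounds. Define $M^\circ$ and $\Omega_1$ as in Appendix C. The same bounds give $\mathbb P(\Omega_1)\ge1-\delta/10$.

On $\Omega_1$, the hypothesis $M^\circ$ is never rejected, and selecting it produces an output. Every selected $M$ thus has $v^M\ge v^{M^*}$. The algorithm produces an output, and its value is at least $v^{M^*}-5\epsilon$. This proves certification.

Now let $M^*\in\mathcal M$. The $N$ policies $\pi^M$ do not depend on $\xi$. Apply Lemma 5.1 to every such policy and every model. The union bound costs $3N^2\eta^k=0.01$. Together with $\Omega_0$, $\Omega_1$ and Hoeffding's inequality, this shows that with probability at least $0.9$, every test with a policy $\pi$ rejects all $M$ with $\mathrm{TV}(M(\pi),M^*(\pi))>\rho$.

On this event, let $M_1,M_2,\dots$ be the hypotheses selected in the rounds without an output. Each satisfies $J^{M^*}(\pi^{M_j})<v^{M_j}-3\epsilon$, and each survived all earlier tests. They form a sequence as in Definition 5.4, so there are at most $d+1$ rounds in total. Each round costs at most $m+\lceil\iota/\epsilon^2\rceil$ episodes, and (5) gives $m=O(N^{4/k}DH^4\iota^3\rho^{-2})$.

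Finally, take two distinct models in the class of Theorem 3.1, with signal parameters $x$ and $x'$. Lemma A.1(i) gives $\|x-x'\|_2^2\ge b/4$, and $\|x-x'\|_\infty\le2$. Hence

$$\mathrm{TV}(p_x,p_{x'})=\frac{\|x-x'\|_1}{12b}\ge\frac1{96}.$$

Every trajectory contains a signal. In a sequence of length two with $\rho=1/100$, we would thus have $M_2=M^*$. This contradicts the first condition of Definition 5.4. □

### D.2. Proof of Theorem 5.6

For every model $M$, we have $Q^M_h(s,a,(h+1,s'))=P^M_h(s'\mid s,a)$. So $\Lambda(M)$ is the likelihood of the test data under $M$, up to a factor that does not depend on $M$.

For (a), we have $\mathbb E_{M^*}[\Lambda(M')/\Lambda(M^*)]\le1$ for each $M'\in\mathcal M$, conditionally on the past. By Markov's inequality, except with probability $KNe^{-\iota}$, every test satisfies $\max_{M'}\Lambda(M')\le e^\iota\Lambda(M^*)$. If the $Q$-functions agree on the achieved goals, then $\Lambda(M^\circ)=\Lambda(M^*)$ in every test, so $M^\circ$ is never rejected. The rest of the certification argument in Appendix C uses only the target goal and applies unchanged.

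For (b), let $d_p(M,M^*)>\rho$. The Hellinger affinity of two distributions is at most $1-\mathrm{TV}^2/2$. By independence and Jensen's inequality, a test with distribution $p$ satisfies

$$\mathbb E_{M^*}\sqrt{\Lambda(M)/\Lambda(M^*)}\le e^{-m\rho^2/2}.$$

Since $M^*\in\mathcal M$, the model $M$ survives only if $\Lambda(M)\ge e^{-\iota}\Lambda(M^*)$. This has probability at most $e^{\iota/2-m\rho^2/2}\le e^{-\iota}$.

Thus, except with probability $KNe^{-\iota}$, every test rejects every model that is not near. The induction in Appendix C now applies with no hidden models and $L=0$. The number of episodes is at most

$$K\big(m+\iota\lceil\iota/\epsilon^2\rceil\big)=O(\iota^6\epsilon^{-3}n'^2).\qquad\square$$
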